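\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\numberwithin{equation}{section}

\begin{document}
\title{Pairwise Consistent Spectra for All Submatrices of\\ Gaussian $\beta$-Ensembles Exist Only for $\beta=1,2,4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every $\beta>0$, the Gaussian $\beta$-corners process defines a joint law for the spectra of two overlapping submatrices. We extend the central limit theorem of Borodin and of Li, Reed and Soshnikov to such a pair, for $C^1$ test functions with bounded derivative. We then show where the extension stops: the pair laws are the marginals of a joint law for all finite index sets only if $\beta=1,2$ or $4$. In these cases the only exchangeable joint law is the one given by the GOE, GUE or GSE. No matrix structure is assumed.
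\end{abstract}

\section{Introduction}

Let $\D$ be the real numbers, the complex numbers or the quaternions, and let $\beta=\dim_\R\D$. Let $W=(W_{jk})_{j,k\ge1}$ be a self-adjoint matrix over $\D$ with independent centered Gaussian entries on and above the diagonal. We take $W_{jj}$ real with variance $2/\beta$, and for $j<k$ we take the $\beta$ real components of $W_{jk}$ independent with variance $1/\beta$. For $\beta=1,2,4$ this is the infinite GOE, GUE and GSE. If $B\subset\N$ has $m$ elements, the eigenvalues of the principal submatrix $W(B)$ have density proportional to
\begin{equation}\label{density}
\prod_{i<j}|\lambda_i-\lambda_j|^{\beta}\,\prod_{i=1}^m e^{-\beta\lambda_i^2/4}.
\end{equation}

The density (\ref{density}) makes sense for all $\beta>0$, and much of the theory survives the loss of the matrix $W$. There are tridiagonal models \cite{DE}, and linear statistics have Gaussian fluctuations \cite{Joh}. The spectra of \emph{nested} submatrices have a general $\beta$ analogue, the $\beta$-corners process \cite{Ner}, \cite{FR}, \cite{GS}; see \cite{AN}, \cite{NV}, \cite{BX} for later work. Borodin and Gorin \cite{BG} proved that the fluctuations of its Jacobi version converge to the Gaussian Free Field for every $\beta$.

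Submatrices that overlap without being nested were studied by Borodin \cite{Bor}. For real and complex Wigner matrices and polynomial test functions he obtained a family of correlated Gaussian Free Fields. Li, Reed and Soshnikov \cite{LRS} proved the joint central limit theorem for any finite number of submatrices of a real Wigner matrix and for Sobolev test functions. Related results are due to Kargin \cite{Kar} and to Dumitriu and Paquette \cite{DP}. For the GOE and GUE, the limiting covariance depends on the index sets only through their sizes and pairwise intersections, and on $\beta$ only through a factor $1/\beta$. The limiting field therefore exists for every $\beta>0$. This suggests that the Gaussian theorem of \cite{LRS}, like its nested counterpart, might be the case $\beta=1$ of a theorem about a general $\beta$ model of all submatrices.

We show that no such model has the pair laws dictated by the corners process. For two index sets there is no difficulty: one runs the corners process up to their intersection and lets it branch. We prove the central limit theorem for this pair. Our main result is that these pair laws can be realized simultaneously for all finite index sets only when $\beta=1,2,4$, and that an exchangeable realization then has the law of the spectra of the matrices $W(B)$.

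The classical routes to the three Gaussian ensembles, namely Dyson's threefold way \cite{Dys} and the characterization by invariance and independence of entries \cite[Chapter 2]{Meh}, start from matrices. Here the data are random point configurations, and only their two-set marginals are prescribed. The entries, the division algebra and the integrality of $\beta$ all have to be recovered from these marginals. The result also limits Edelman's proposal \cite{Ede} to compute with formal ``ghost'' Gaussian matrices for all $\beta$ and to sample only their real ``shadows''. The spectra of the principal submatrices are real quantities, but they cannot all be sampled together with the expected pair laws. We are not aware of an earlier existence or uniqueness result for this marginal problem.

Section 2 contains the definitions and the three theorems, which are proved in Sections 3, 4 and 5. Quoted tools and three elementary lemmas are collected in the Appendices.

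\section{Statement of Main Results}

Fix $\beta>0$ and put $\theta=\beta/2$. Throughout, $\xi,\xi_1,\xi_2,\dots$ are independent Gamma variables with shape $\theta$ and mean $1$. For $\Lambda=(\lambda_1\le\dots\le\lambda_m)$ write $p_\Lambda(z)=\prod_i(z-\lambda_i)$. Let $a\sim N(0,1/\theta)$ be independent of the $\xi_i$, and define $\Lambda^+\in\R^{m+1}$ by
\begin{equation}\label{step}
\frac{p_{\Lambda^+}(z)}{p_\Lambda(z)}=z-a-\sum_{i=1}^m\frac{\xi_i}{z-\lambda_i}.
\end{equation}
Thus $\Lambda^+$ is the spectrum of $\mathrm{diag}(\Lambda)$ bordered by the row and column $(\sqrt{\xi_1},\dots,\sqrt{\xi_m},a)$. Denote its law by $P_\beta(\Lambda,\cdot)$. The Markov chain $\Lambda^0=\emptyset,\Lambda^1,\Lambda^2,\dots$ with this kernel is the Gaussian $\beta$-corners process. We use two standard facts about it (see \cite{FR} and \cite[Chapter 4]{For}). First, $\Lambda^m$ has the density (\ref{density}). Second, given $\Lambda^{m+1}$, the residues of $p_{\Lambda^m}/p_{\Lambda^{m+1}}$ have the Dirichlet$(\theta,\dots,\theta)$ law. In particular,
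\begin{equation}\label{down}
\E\big[p_{\Lambda^m}\mid\Lambda^{m+1}\big]=\frac{p'_{\Lambda^{m+1}}}{m+1}.
\end{equation}

\begin{defn}
For finite sets $B,B'$ put $\nu=(\nu_0,\nu_1,\nu_2)=(|B\cap B'|,|B\setminus B'|,|B'\setminus B|)$. Run the chain for $\nu_0$ steps, and from the resulting state run two independent continuations of $\nu_1$ and $\nu_2$ steps. The \emph{pair law} $\mu_\nu$ is the joint law of the two final states. A family of random vectors $(\Lambda_B)_{B\in\mathcal A}$, indexed by a collection $\mathcal A$ of finite sets, is \emph{$\beta$-consistent} if $(\Lambda_B,\Lambda_{B'})$ has the law $\mu_\nu$ for all $B,B'\in\mathcal A$.
\end{defn}

\begin{rem}\label{rem:entries}
The pair law is forced in any model with independent entries in which a new row acts by (\ref{step}). Indeed, let $(Y_{jk})_{j\le k}$ be independent elements of an arbitrary measurable space, and let $\Lambda_B$ be a function of the entries with $j,k\in B$. Suppose that, given these entries, $\Lambda_{B\cup\{i\}}$ has the law $P_\beta(\Lambda_B,\cdot)$ for each $i\notin B$. Conditioning on the entries in $B\cap B'$ shows that the family is $\beta$-consistent. For $\beta=1,2,4$ this applies to the spectra of the matrices $W(B)$, by the Schur complement formula and the invariance of a Gaussian row.
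\end{rem}

We begin with the positive result. Let $B_1,B_2$ depend on $n$ in such a way that
\[
|B_l\cap B_p|/n\to\gamma_{lp},\qquad \gamma_l:=\gamma_{ll}>0,\qquad l,p\in\{1,2\}.
\]
For test functions $\varphi_1,\varphi_2$ put
\[
\mathcal N^{(l)}_n[\varphi_l]=\sum_{\lambda\in\Lambda_{B_l}}\varphi_l(\lambda/\sqrt n),\qquad
(\varphi_l)_k=\frac2\pi\int_0^\pi\varphi_l(2\sqrt{\gamma_l}\cos\omega)\cos(k\omega)\,d\omega .
\]

\begin{thm}\label{thm:clt}
Let $\beta>0$, let $(\Lambda_{B_1},\Lambda_{B_2})$ have the pair law, and let $\varphi_1,\varphi_2\in C^1(\R)$ have bounded derivatives. Then the vector $(\mathcal N^{(l)}_n[\varphi_l]-\E\mathcal N^{(l)}_n[\varphi_l])_{l=1,2}$ converges in distribution to a centered Gaussian vector $(G_1,G_2)$ with
\begin{equation}\label{cov}
\mathbf{Cov}(G_l,G_p)=\frac1{2\beta}\sum_{k=1}^\infty k\,(\varphi_l)_k(\varphi_p)_k\Big(\frac{\gamma_{lp}}{\sqrt{\gamma_l\gamma_p}}\Big)^k .
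\end{equation}
\end{thm}

For $\beta=1$, formula (\ref{cov}) is the covariance in \cite[Theorem 2.1]{LRS} with $\sigma^2=2$. The next theorem is our main result. A family indexed by the finite subsets of $\N$ is \emph{exchangeable} if $(\Lambda_{\pi(B)})_B$ has the same law as $(\Lambda_B)_B$ for every permutation $\pi$ of $\N$.

\begin{thm}\label{thm:main}
Let $\beta>0$, and let $(\Lambda_B)$ be an exchangeable $\beta$-consistent family indexed by all finite subsets of $\N$. Then $\beta\in\{1,2,4\}$, and $(\Lambda_B)$ has the same law as the family of spectra of the matrices $W(B)$.
\end{thm}

Non-existence does not require exchangeability, infinitely many sets, or small sets.

\begin{thm}\label{thm:finite}
For every $\beta\in(0,\infty)\setminus\{1,2,4\}$ there is an integer $D=D(\beta)$ such that, for every $n\ge D$, no $\beta$-consistent family is indexed by
\[
\{B\subset\{1,\dots,n\}:\ |B|\ge n-D\}.
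\]
\end{thm}

In particular, a model on $\N$ of the kind described in Remark \ref{rem:entries} exists if and only if $\beta\in\{1,2,4\}$, whatever its entries are.

\begin{rem}
Pairs that are not nested are essential. The family $\Lambda_B=\Lambda^{|B|}$ is exchangeable and has the correct law for every nested pair and every $\beta$.

Exchangeability is essential for uniqueness. Multiply the law of $W$ by the density $1+\operatorname{sgn}\prod_{j<k\le5}(W_{jj}-W_{kk})$. This changes the joint law of $\Lambda_{\{1\}},\dots,\Lambda_{\{5\}}$. However, any $B,B'$ cut $\N$ into at most four cells, and one cell contains two of the indices $1,\dots,5$. Their transposition preserves $(\Lambda_B,\Lambda_{B'})$ and reverses the sign, so no pair law changes.
\end{rem}

\begin{rem}
The constant $D$ comes from a compactness argument, and we have no explicit bound for it. The number of sets in Theorem \ref{thm:finite} grows polynomially with $n$. We do not decide whether a fixed number $d\ge3$ of sets with generic macroscopic overlaps carries a $\beta$-consistent family for large $n$.
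\end{rem}

\section{Proof of Theorem \ref{thm:clt}}

Write $t_k(\Lambda)=\sum_i\lambda_i^k$ for $k\ge0$, and put $\epsilon=1/\theta$. In the step (\ref{step}) let $b_r=\sum_i\xi_i\lambda_i^r$ and $\Delta_k=t_k(\Lambda^+)-t_k(\Lambda)$. Taking logarithms gives
\begin{equation}\label{incr}
\sum_{k\ge1}\frac{\Delta_k}{kz^k}=-\log\Big(1-\frac az-\sum_{r\ge0}\frac{b_r}{z^{r+2}}\Big).
\end{equation}
Hence $\Delta_k$ is a polynomial in $a,b_0,b_1,\dots$, homogeneous of degree $k$ if $\deg a=1$ and $\deg b_r=r+2$. Given $\Lambda$, the only joint cumulants of these variables that can be nonzero are
\begin{equation}\label{condcum}
\kappa(a,a\mid\Lambda)=\epsilon,\qquad \kappa(b_{r_1},\dots,b_{r_j}\mid\Lambda)=(j-1)!\,\epsilon^{j-1}\,t_{r_1+\dots+r_j}(\Lambda).
\end{equation}

\begin{lem}\label{lem:poly}
Let $(\Lambda,\Lambda')$ have the law $\mu_\nu$. Give $t_k(\Lambda)$ and $t_k(\Lambda')$ the weight $1+k/2$, and let $F_1,\dots,F_s$ be monomials in these variables of total weight $w$. Then $\kappa(F_1,\dots,F_s)$ is a polynomial in $(\nu_0,\nu_1,\nu_2,\epsilon)$ of total degree at most $w-s+1$, divisible by $\epsilon^{s-1}$, whose coefficients do not depend on $\beta$.
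\end{lem}

\begin{proof}
We use induction on the sum $K$ of the subscripts of all factors. By the product formula of Appendix 1, it is enough to treat single factors $F_i=t_{k_i}$, each evaluated at $\Lambda$ or $\Lambda'$. Indeed, a connecting partition of excess $e\ge s-1$ then contributes a polynomial of degree at most $w-e$ that is divisible by $\epsilon^e$. Since $t_0$ is deterministic and linear in $\nu$, we may assume that all $k_i\ge1$; this also settles $K=0$.

Build the pair by $\nu_0$ common steps, then $\nu_1$ steps of $\Lambda$, then $\nu_2$ steps of $\Lambda'$. Consider one step. By (\ref{condcum}) and the product formula, a conditional cumulant of $j$ increments with subscripts summing to $k$ is a linear combination of terms $\epsilon^eF$. Here $e\ge j-1$, and $F$ is a monomial of weight $k/2-e$ whose subscripts sum to less than $k$.

By multilinearity and the conditioning formula of Appendix 1, the change of $\kappa(F_1,\dots,F_s)$ in this step is a linear combination of terms
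\[
\epsilon^e\,\kappa\big(F'_1,\dots,F'_b,(F_i)_{i\notin J}\big).
\]
Here $J\ne\emptyset$ is the set of arguments replaced by their increments, $J$ is split into $b\ge1$ blocks, and $e\ge|J|-b$. The last cumulant has $s'=s-|J|+b$ arguments of total weight $w-e-|J|$, and the induction hypothesis applies to it. The term is therefore divisible by $\epsilon^{e+s'-1}$, hence by $\epsilon^{s-1}$. Its degree is at most
\[
e+(w-e-|J|)-s'+1=w-s+1-b\le w-s .
\]
Summation over the steps raises the degree by at most one.
\end{proof}

For single factors we have $w=s+K/2$. The degree of the cumulant in $\nu$ is then at most $K/2+2-s$, and the terms of that degree carry exactly the factor $\epsilon^{s-1}$. Divide by $n^{K/2}$. The cumulants of order $s\ge3$ tend to zero, and the covariances converge to $1/\beta$ times their limits for $\beta=1$. The latter are given by \cite[Proposition 3]{Bor}. This proves the theorem for polynomials. The case $s=1$ shows likewise that the moments of the mean empirical measure of $\Lambda_{B_l}/\sqrt n$ converge to those of the semicircle law $\rho_l$ on $[-2\sqrt{\gamma_l},2\sqrt{\gamma_l}]$.

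On the chamber $\lambda_1<\dots<\lambda_m$, the density (\ref{density}) is $e^{-\theta|\lambda|^2/2}$ times a log-concave function. The Brascamp--Lieb inequality \cite{BL} therefore gives, for $\varphi\in C^1$ with polynomially bounded derivative,
\[
\limsup_{n\to\infty}\mathbf{Var}\,\mathcal N_n^{(l)}[\varphi]\le\lim_{n\to\infty}\frac1{\theta n}\E\,\mathcal N_n^{(l)}[(\varphi')^2]=\frac{\gamma_l}\theta\int(\varphi')^2d\rho_l=\frac1{2\beta}\sum_{k\ge1}k^2(\varphi)_k^2 .
\]
The right side also dominates the variance in (\ref{cov}). Approximating $\varphi_l'$ by polynomials in $L^2(\rho_l)$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:main}}

The proof is built on a variable $c_{ijk}$ that equals $2\operatorname{Re}(W_{ij}W_{jk}W_{ki})$ in the matrix case and can be defined from the spectra alone. We write it as a function of independent labels attached to the vertices and edges of the triangle, and regard it as the kernel of an integral operator. The Gamma laws in (\ref{step}) force every nonzero singular value of this operator to have multiplicity at least $\beta$. A moment identity then turns a Cauchy--Schwarz inequality into an equality. The equality attaches a space of dimension $\beta$ to each edge and yields an associative product.

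\subsection{Adding One Index}

Define $e_j(\Lambda)$ and $h_j(\Lambda)$, for $\Lambda\in\R^m$, by
\begin{equation}\label{hdef}
p_\Lambda(z)=\sum_{j=0}^m(-1)^je_j(\Lambda)z^{m-j},\qquad q_\Lambda(z):=e^{\partial_z^2/2}p_\Lambda(z)=\sum_{j=0}^m(-1)^jh_j(\Lambda)z^{m-j},
\end{equation}
and put $e_j=h_j=0$ for $j>m$. We abbreviate $h_j(\Lambda_B)$ to $h_j(B)$, and similarly for $e_j$, $t_j$, $p$ and $q$.

\begin{lem}\label{lem:span}
Let $(\Lambda_B)_{B\in\mathcal A}$ be $\beta$-consistent, with $\mathcal A$ finite, and let $j\ge1$. Almost surely, the vector $(h_j(B))_{B\in\mathcal A}$ lies in the span of the vectors $(\mathbf 1_{S\subset B})_{B\in\mathcal A}$, $|S|=j$.
\end{lem}

\begin{proof}
By (\ref{step}), $\E[p_{\Lambda^{m+1}}\mid\Lambda^m]=(z-\partial_z)p_{\Lambda^m}$. Since $e^{\partial_z^2/2}(z-\partial_z)=ze^{\partial_z^2/2}$, the sequence $h_j(\Lambda^m)$ is a martingale. By (\ref{down}), for $m\ge j$,
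\[
\E[h_j(\Lambda^m)\mid\Lambda^{m+1}]=\frac{m+1-j}{m+1}\,h_j(\Lambda^{m+1}).
\]
Computing $\E[h_j(\Lambda^m)h_j(\Lambda^{m+1})]$ in both ways gives $\E h_j(\Lambda^m)^2=v_j\binom mj$ for a constant $v_j$. The martingale property and the pair law now give
\[
\E[h_j(B)h_j(B')]=v_j\binom{|B\cap B'|}{j}=v_j\sum_{|S|=j}\mathbf 1_{S\subset B}\mathbf 1_{S\subset B'}.
\]
A linear functional that annihilates the span thus has second moment zero on $(h_j(B))_B$.
\end{proof}

From now on $(\Lambda_B)$ is as in Theorem \ref{thm:main}, and we take $\{0,1,2,\dots\}$ as the set of indices. Lemma \ref{lem:span} gives $h_j(B)=\sum_{S\subset B,|S|=j}h_j(S)$ for all $j$ and $B$. These identities are equivalent to $q_B'=\sum_{i\in B}q_{B\setminus\{i\}}$ for all $B$. Applying $e^{-\partial_z^2/2}$ gives the same relation for $p_B$, and so
\begin{equation}\label{minors}
e_j(B)=\sum_{S\subset B,\ |S|=j}e_j(S).
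\end{equation}
Define variables $a_i$, $c_{ij}$, $c_{ijk}$, symmetric in their distinct indices, by
\begin{gather*}
e_1(\{i\})=a_i,\qquad e_2(\{i,j\})=a_ia_j-c_{ij},\\
e_3(\{i,j,k\})=a_ia_ja_k-a_ic_{jk}-a_jc_{ik}-a_kc_{ij}+c_{ijk}.
\end{gather*}
They have finite moments of all orders. By (\ref{minors}) and Newton's identities, with all sums over $B$,
\begin{equation}\label{traces}
\begin{gathered}
t_1(B)=\sum_ja_j,\qquad t_2(B)=\sum_ja_j^2+2\sum_{j<k}c_{jk},\\
t_3(B)=\sum_ja_j^3+3\sum_{j<k}(a_j+a_k)c_{jk}+3\sum_{i<j<k}c_{ijk}.
\end{gathered}
\end{equation}

By the Aldous--Hoover theorem (Appendix 1), we may assume that $\Lambda_B$ is a fixed symmetric function of the labels $(U_T)_{T\subset B}$, where the $U_T$ are independent and uniform on $[0,1]$. Let $\E_0$ denote integration over all labels $U_T$ with $0\in T$.

\begin{lem}\label{lem:row}
Let $0\notin B$. Almost surely, the law of $\Lambda_{B\cup\{0\}}$ under $\E_0$ is $P_\beta(\Lambda_B,\cdot)$.
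\end{lem}

\begin{proof}
Let $g$ be bounded and measurable. Put $\hat g=\E_0\,g(\Lambda_{B\cup\{0\}})$ and $\tilde g=(P_\beta g)(\Lambda_B)$, and take $i\notin B\cup\{0\}$. The pair law of $B\cup\{0\}$ and $B\cup\{i\}$ gives
\[
\E\hat g^2=\E\big[g(\Lambda_{B\cup\{0\}})g(\Lambda_{B\cup\{i\}})\big]=\E\tilde g^2 .
\]
The pair law of $B\cup\{0\}$ and $B$ gives $\E\hat g\tilde g=\E\tilde g^2$. Hence $\hat g=\tilde g$.
\end{proof}

The rest of the proof uses only Lemma \ref{lem:row}, the identities (\ref{traces}) and the finiteness of moments. These hold conditionally on almost every value of $U_\emptyset$. We fix such a value and prove the theorem for the conditional law, which suffices.

By (\ref{incr}), $\Delta_1=a$, $\Delta_2=a^2+2b_0$ and $\Delta_3=a^3+3ab_0+3b_1$. Comparing with (\ref{traces}) in the step from $B$ to $B\cup\{0\}$, we find
\begin{equation}\label{b0b1}
a=a_0,\qquad b_0=\sum_{j\in B}c_{0j},\qquad b_1=\sum_{j\in B}a_jc_{0j}+\sum_{j<k\in B}c_{0jk}.
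\end{equation}
For $t\in\R$ define
\begin{equation}\label{Xdef}
X_B^t=\sum_{j\in B}(a_j-t)(c_{0j}-1)+\sum_{j<k\in B}c_{0jk}.
\end{equation}
By Lemma \ref{lem:row} and (\ref{b0b1}), under $\E_0$,
\begin{equation}\label{Xlaw}
X_B^t\ \overset{d}{=}\ \sum_{i=1}^{|B|}(\lambda_i-t)(\xi_i-1),\qquad(\lambda_i)=\Lambda_B .
\end{equation}

Let $\cC$ be the class of laws of the variables
\begin{equation}\label{classC}
\sigma Z+\theta\sum_{k\ge1}\alpha_k(\xi_k-1),\qquad \sigma\ge0,\quad\alpha_k\in\R,\quad\sum_k\alpha_k^2<\infty,
\end{equation}
where $Z$ is an independent standard Gaussian. This class is invariant under scaling and contains the laws (\ref{Xlaw}). The cumulants of (\ref{classC}) are
\begin{equation}\label{cumC}
\kappa_2=\sigma^2+\theta\sum_k\alpha_k^2,\qquad\kappa_r=(r-1)!\,\theta\sum_k\alpha_k^r\quad(r\ge3).
\end{equation}
By Lemma \ref{lem:closed}, $\cC$ is closed under weak limits with bounded variances.

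\subsection{The Triangle Variables}

\begin{lem}\label{lem:edge}
Given $U_0$ and $U_1$, the variable $c_{01}$ has the law of $\xi$.
\end{lem}

\begin{proof}
Fix $s>0$. Put $f=\E e^{-s\xi}$ and $K(U_0,U_1)=\E[e^{-sc_{01}}\mid U_0,U_1]-f$. Lemma \ref{lem:row} and (\ref{b0b1}) give $\E_0e^{-sc_{01}}=f$ and $\E_0e^{-s(c_{01}+c_{02})}=f^2$. Hence $\int K(u,U_1)K(u,U_2)\,du=0$ almost surely. The integral operator $K$ satisfies $K^*K=0$, so $K=0$.
\end{proof}

\begin{lem}\label{lem:triangle}
Almost surely,
\begin{gather}
\E[c_{012}\mid U_0,U_1,U_2,U_{01},U_{12}]=0,\label{degen}\\
\E_0\,c_{012}^2=\frac2\theta\,c_{12},\label{second}\\
\E_0[c_{012}c_{013}c_{023}]=\theta^{-2}c_{123}.\label{third}
\end{gather}
In particular, $c_{123}$ does not depend on $U_{123}$.
\end{lem}

\begin{proof}
Write $X_B^0=\sum_{S\subset B}X[S]$, where $X[j]=a_j(c_{0j}-1)$, $X[jk]=c_{0jk}$, and all other $X[S]$ vanish. Similarly write $t_r(B)=\sum_{S\subset B}t_r[S]$ using (\ref{traces}). For $r=2,3$, (\ref{Xlaw}) gives $\E_0(X_B^0)^r=(r-1)!\,\theta^{1-r}t_r(B)$. M\"obius inversion in $B$ yields
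\begin{equation}\label{mobius}
\sum_{S_1\cup\dots\cup S_r=S}\E_0\big[X[S_1]\cdots X[S_r]\big]=(r-1)!\,\theta^{1-r}\,t_r[S].
\end{equation}

Take $r=2$ and $S=\{1,2,3\}$. Terms such as $X[1]X[23]$ vanish after integration over $U_{01}$, by Lemma \ref{lem:edge}. Hence
\[
\E_0[c_{012}c_{013}+c_{012}c_{023}+c_{013}c_{023}]=0 .
\]
Let $\psi,\phi$ be bounded positive functions on $[0,1]$. Multiply by $\prod_{1\le j\le3}\psi(U_j)\prod_{1\le j<k\le3}\phi(U_{jk})$ and take expectations. By symmetry each of the three terms equals
\[
\Big(\int\phi\Big)\,\E[\psi(U_1)G^2],\qquad G=\E[c_{012}\,\psi(U_2)\phi(U_{12})\mid U_0,U_1,U_{01}].
\]
So $G=0$. Countably many products $\psi\otimes\phi$ have dense span in $L^2([0,1]^2)$, which proves (\ref{degen}).

It follows that a term of (\ref{mobius}) vanishes whenever some index $j$ lies in exactly one $S_i$: integrate first over the labels $U_T$ with $T\supset\{0,j\}$. For $r=2$ and $S=\{1,2\}$, only $c_{012}^2$ remains, and $t_2[S]=2c_{12}$. For $r=3$ and $S=\{1,2,3\}$, only the six orderings of $c_{012}c_{013}c_{023}$ remain, and $t_3[S]=3c_{123}$. This proves (\ref{second}) and (\ref{third}). The left side of (\ref{third}) does not involve $U_{123}$.
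\end{proof}

Next we show that the label $U_0$ can be frozen.

\begin{lem}\label{lem:freeze}
For every $B\not\ni0$ and $t\in\R$, the identity (\ref{Xlaw}) holds almost surely when all labels except $(U_{0j})_{j\in B}$ are fixed.
\end{lem}

\begin{proof}
Let $y=(U_T)_{T\subset B}$ and write $X_B^t=F_y(U_0,(U_{0j})_{j\in B})$. The map $y\mapsto F_y$ takes values in a separable $L^2$ space. Hence, for almost every $y$, the function $F_y$ lies in the support of its own distribution. Fix such a $y$, outside the null sets of the preceding lemmas.

Take disjoint copies $B_1,\dots,B_m$ of $B$, with labels $y_1,\dots,y_m$ and union $\widetilde B$. Let $\delta>0$. By Lemma \ref{lem:edge}, the following event has positive probability: $\|F_{y_i}-F_y\|<\delta$ for all $i$, and $c_{jk}<\delta^2$ whenever $j$ and $k$ belong to different copies. On this event, by (\ref{second}), $X^t_{\widetilde B}$ is within $O(\delta)$ in $L^2(\E_0)$ of
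\[
S_m=\sum_{i=1}^mF_y\big(U_0,(U_{0j})_{j\in B_i}\big).
\]
Letting $\delta\to0$ in (\ref{Xlaw}) shows that the law of $S_m$ belongs to $\cC$.

Given $U_0$, the summands of $S_m$ are independent, identically distributed and centered, so $\kappa_2(S_m)=m\|F_y\|^2$. Since $|b_1|\le b_0\max_i|\lambda_i|$, we have $|F_y|\le C_y(1+\sum_{j\in B}c_{0j})$. By Lemma \ref{lem:edge}, there is $\rho>0$ for which $\E[e^{\rho|F_y|}\mid U_0]$ is bounded. Thus $\E e^{\rho|S_m|}<\infty$ for every $m$, and by Lemma \ref{lem:closed} the parameters of $S_m$ satisfy $|\alpha_k|\le1/\rho$. By (\ref{cumC}), for $r\ge3$,
\[
|\kappa_r(S_m)|\le(r-1)!\,\rho^{2-r}\kappa_2(S_m)=O(m).
\]
Lemma \ref{lem:mixture} shows that the conditional cumulants of $F_y$ given $U_0$ are constant. Because of the exponential moment, the conditional law does not depend on $U_0$.
\end{proof}

Let $L_{jk}$ be the integral operator on $L^2[0,1]$ whose kernel is $c_{0jk}$, viewed as a function of $(U_{0j},U_{0k})$. It depends on $U_0,U_j,U_k,U_{jk}$. We have $L_{kj}=L_{jk}^*$, and both operators annihilate constants by (\ref{degen}). The summands in (\ref{Xdef}) remain orthogonal when $U_0$ is fixed. Comparing variances in Lemma \ref{lem:freeze} for $B=\{j,k\}$ therefore gives
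\begin{equation}\label{HS}
\|L_{jk}\|_{\HS}^2=\frac2\theta\,c_{jk}.
\end{equation}

\subsection{Multiplicities of Singular Values}

\begin{lem}\label{lem:bip}
For almost every value of $(U_0,U_1,U_2,U_{12})$, the kernel $L$ of $L_{12}$ has the following property. There is $C<\infty$ such that, for all $m,N\ge1$ and independent uniform variables $V_j,V_k'$, the variable
\[
Y_{m,N}=\sum_{j=1}^m\sum_{k=1}^NL(V_j,V_k')
\]
is within $L^2$-distance $C\sqrt m$ of a variable whose law belongs to $\cC$.
\end{lem}

\begin{proof}
Fix a value of $U_0$ for which Lemma \ref{lem:edge}, (\ref{HS}) and Lemma \ref{lem:freeze} hold almost surely, the last for all $B$ and all rational $t$. The map $(U_1,U_2,U_{12})\mapsto(a_1,a_2,L_{12})$ is measurable with values in the separable space $\R^2\times L^2([0,1]^2)$. By the Lebesgue density theorem it is approximately continuous at almost every point. Fix such a point, and let $(a',a'',L)$ be the value there.

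Let $\delta>0$. Choose a cube $I\times I'\times I''$ around the point, so small that the map is within $\delta$ of $(a',a'',L)$ outside a fraction less than $1/(mN)$ of the cube. Let $B$ be the disjoint union of sets $J$ and $J'$ of sizes $m$ and $N$. Condition on $U_j\in I$, $U_k\in I'$ and $U_{jk}\in I''$ for all $j\in J$, $k\in J'$. Each triple $(U_j,U_k,U_{jk})$ is then uniform in the cube. By the union bound, with positive probability all the triples $(a_j,a_k,L_{jk})$ are within $\delta$ of $(a',a'',L)$. By Lemma \ref{lem:edge}, the probability stays positive if we also require $c_{jk}<\delta^2$ for all pairs inside $J$ and all pairs inside $J'$.

Take a rational $t$ with $|t-a''|<\delta$. For almost every configuration in this event, the law of $X_B^t$ as a function of $(U_{0j})_{j\in B}$ belongs to $\cC$. By (\ref{Xdef}) and (\ref{HS}),
\[
\Big\|X_B^t-\sum_{j\in J}\sum_{k\in J'}L(U_{0j},U_{0k})\Big\|_{L^2}\le|a'-a''|\sqrt{m/\theta}+O_{m,N}(\delta).
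\]
A small enough $\delta$ gives the claim with $C=1+|a'-a''|/\sqrt\theta$.
\end{proof}

\begin{prop}\label{prop:mult}
Almost surely, the multiplicity of every nonzero singular value of $L_{12}$ is a positive integer multiple of $\beta$. Consequently,
\begin{equation}\label{opnorm}
\|L_{12}\|^2\le\beta^{-1}\|L_{12}\|_{\HS}^2=\theta^{-2}c_{12}.
\end{equation}
\end{prop}

\begin{proof}
Let $L=\sum_is_i\,\phi_i\otimes\psi_i$ be the singular value decomposition, with $s_i>0$. The functions $\phi_i,\psi_i$ have mean zero, and
\[
\frac{Y_{N,N}}N=\sum_is_i\Big(\frac1{\sqrt N}\sum_j\phi_i(V_j)\Big)\Big(\frac1{\sqrt N}\sum_k\psi_i(V'_k)\Big).
\]
The terms with $i>i_0$ have total variance $\sum_{i>i_0}s_i^2$. By the central limit theorem, $Y_{N,N}/N$ converges in law to $\sum_is_ig_ig_i'$, where the $g_i,g_i'$ are independent standard Gaussians. By Lemma \ref{lem:bip} this limit belongs to $\cC$. Its $r$-th cumulant is $\frac12(r-1)!\sum_i(s_i^r+(-s_i)^r)$, so (\ref{cumC}) gives
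\[
\sum_i\big(s_i^r+(-s_i)^r\big)=\beta\sum_k\alpha_k^r,\qquad r\ge3 .
\]
After multiplication by $x^4$, the measures $\sum_i(\delta_{s_i}+\delta_{-s_i})$ and $\beta\sum_k\delta_{\alpha_k}$ are finite and compactly supported and have the same moments. They therefore agree on $\R\setminus\{0\}$.
\end{proof}

\subsection{The Edge Spaces}

Define the positive operator $R_{01}=\E[L_{12}L_{12}^*\mid U_0,U_1]$ on $L^2[0,1]$. To obtain its kernel at $(u,u')$, multiply the values of $c_{012}$ at $U_{01}=u$ and $U_{01}=u'$, and integrate over $U_2,U_{02},U_{12}$. This description is symmetric in the indices $0$ and $1$. We write $R_{jk}$ for the same function of $(U_j,U_k)$.

\begin{prop}\label{prop:equality}
The number $\beta$ is an integer. Almost surely, $\theta^2R_{01}$ is an orthogonal projection of rank $\beta$, and
\begin{equation}\label{assoc}
\int c_{013}\,c_{023}\,dU_{03}=\int c_{012}\,c_{123}\,dU_{12}.
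\end{equation}
\end{prop}

\begin{proof}
Lemma \ref{lem:edge}, (\ref{HS}) and (\ref{opnorm}) give $\Tr R_{01}=2/\theta$ and $\|R_{01}\|\le\theta^{-2}$. Hence
\begin{equation}\label{Rsq}
\Tr R_{01}^2\le2\theta^{-3},
\end{equation}
with equality only if every nonzero eigenvalue of $R_{01}$ equals $\theta^{-2}$.

Denote the two sides of (\ref{assoc}) by $A$ and $A'$. Write $(A')^2$ as a double integral over two values of $U_{12}$. Integration over the labels containing $0$ produces the kernel of $R_{12}$, and so does integration over the labels containing $3$. Thus $\E(A')^2=\E\Tr R_{12}^2$, and in the same way $\E A^2=\E\Tr R_{03}^2$. On the other hand, (\ref{third}) and (\ref{second}) give
\[
\E AA'=\E[c_{012}c_{013}c_{023}c_{123}]=\theta^{-2}\,\E c_{123}^2=2\theta^{-3}.
\]
Therefore
\[
0\le\E(A-A')^2=2\big(\E\Tr R_{01}^2-2\theta^{-3}\big)\le0 .
\]
So $A=A'$, and (\ref{Rsq}) is almost surely an equality. The projection $\theta^2R_{01}$ has trace $2\theta=\beta$.
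\end{proof}

Deducing associativity from an extremal count of small configurations is familiar for Latin squares; see \cite{GL}.

Let $E_{jk}\subset L^2[0,1]$ be the range of $R_{jk}$. It has dimension $\beta$, depends only on $U_j$ and $U_k$, and is orthogonal to the constants. If $\Pi$ is the projection onto $E_{01}^\perp$, then $\E[\|\Pi L_{12}\|_{\HS}^2\mid U_0,U_1]=\Tr\Pi R_{01}\Pi=0$. By symmetry, $c_{012}$ as a function of its three edge labels belongs to $E_{01}\otimes E_{02}\otimes E_{12}$. In particular, we may regard $L_{jk}$ as a map from $E_{0k}$ to $E_{0j}$. Both spaces have dimension $\beta$, so (\ref{HS}) and (\ref{opnorm}) imply that
\begin{equation}\label{similarity}
\theta L_{jk}\ \text{ is }\ \sqrt{c_{jk}}\ \text{ times an isometry from $E_{0k}$ onto $E_{0j}$}.
\end{equation}

For an orthonormal basis $f_1,\dots,f_\beta$ of $E_{jk}$ put
\[
x_{jk}=\beta^{-1/2}\sum_{i=1}^\beta f_i(U_{jk})\,f_i\ \in E_{jk}.
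\]
This vector does not depend on the basis. Given the vertex labels, the vectors $x_{jk}$, $j<k$, are independent and centered, with covariance $I/\beta$. Expanding $c_{0jk}$ in the three bases gives
\begin{equation}\label{trilinear}
c_{0jk}=\beta\langle x_{0j},L_{jk}x_{0k}\rangle,\qquad\theta L_{jk}=\ell_{jk}(x_{jk}),
\end{equation}
where $\ell_{jk}:E_{jk}\to\mathrm{Hom}(E_{0k},E_{0j})$ is linear and depends only on $U_0,U_j,U_k$.

By (\ref{similarity}) and (\ref{trilinear}), $\int c_{012}^2\,dU_{02}=\frac2\theta c_{12}|x_{01}|^2$. Integrate further over $U_2$ and $U_{12}$, and compare with (\ref{second}) with the indices $0$ and $2$ exchanged. We obtain
\begin{equation}\label{modulus}
|x_{01}|^2=c_{01}.
\end{equation}

\begin{prop}\label{prop:gauss}
Given $U_0$ and $U_1$, the vector $x_{01}$ is Gaussian.
\end{prop}

\begin{proof}
Fix a typical value of $(U_0,U_1,U_2,U_{12})$; then $c_{12}>0$. Let $x_1,x_2,\dots$ be independent copies of $x_{01}$, let $S_m=m^{-1/2}(x_1+\dots+x_m)$, and let $g$ be an independent standard Gaussian vector in $E_{01}$. Keep $m$ fixed in Lemma \ref{lem:bip} and let $N\to\infty$. By (\ref{similarity}), (\ref{trilinear}) and the central limit theorem, $Y_{m,N}/\sqrt N$ converges in law to a positive multiple of $Z_m=\langle S_m,g\rangle$, with bounded variance. Hence the law of $Z_m$ belongs to $\cC$.

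By (\ref{modulus}) and Lemma \ref{lem:edge}, $\E|x_1|^4=1+2/\beta$. Also $\E\langle x_1,x_2\rangle^2=1/\beta$. Expanding gives $\E|S_m|^2=1$ and $\E|S_m|^4=1+2/\beta$, so that
\[
\kappa_2(Z_m)=1,\qquad\kappa_4(Z_m)=6/\beta .
\]
The odd cumulants of $Z_m$ vanish. As in Proposition \ref{prop:mult}, its nonzero parameters therefore come in pairs $\pm\alpha_i$ with $\alpha_i>0$. Now (\ref{cumC}) reads
\[
\sigma^2+\beta\sum_i\alpha_i^2=1,\qquad\sum_i\alpha_i^4=\beta^{-2}.
\]
This forces $\sigma=0$ and a single pair $\pm\beta^{-1/2}$. Thus the law of $Z_m$ does not depend on $m$. Since $\E e^{isZ_m}=\E e^{-s^2|S_m|^2/2}$, we conclude that $|S_m|^2$ has the law of $|x_1|^2$, which is that of $\xi$.

Let $\omega$ be an independent uniform unit vector in $E_{01}$. Since $\beta\xi$ is a $\chi^2$ variable with $\beta=\dim E_{01}$ degrees of freedom, $\sum_{j\le m}\langle x_j,\omega\rangle$ has the law $N(0,m/\beta)$. Its cumulants are $O(m)$. By Lemma \ref{lem:mixture}, the conditional cumulants of $\langle x_1,\omega\rangle$ given $\omega$ are constant, and so they are those of $N(0,1/\beta)$. Almost every one-dimensional projection of $x_1$ thus has this Gaussian law, and by continuity every projection does.
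\end{proof}

\subsection{The Division Algebra}

Let $N\ge3$, and condition on a typical value of $(U_0,U_1,\dots,U_N)$. By Proposition \ref{prop:gauss}, each $x_{jk}$ has full support in $E_{jk}$. By (\ref{similarity}), (\ref{modulus}) and continuity, $\ell_{jk}(x)$ is $|x|$ times an isometry for \emph{every} $x\in E_{jk}$. The space $\cL_{jk}=\ell_{jk}(E_{jk})$ therefore has dimension $\beta$, and $\cL_{kj}=\cL_{jk}^*$.

As a function of $(U_{01},U_{02})$, the left side of (\ref{assoc}) is the kernel of $L_{13}L_{32}$, while the right side is the kernel of an element of $\cL_{12}$. Using full support again, we get
\begin{equation}\label{closed}
\cL_{jk}\,\cL_{kl}\subset\cL_{jl}\qquad\text{for distinct }j,k,l\in\{1,\dots,N\}.
\end{equation}
For each $j\ge2$, use an isometry in $\cL_{1j}$ to identify $E_{0j}$ with $E_{01}$. The identity then belongs to $\cL_{1j}$ and $\cL_{j1}$, and by (\ref{closed}) to every $\cL_{jk}$. A second application of (\ref{closed}) gives $\cL_{jk}=\cL_{jl}=\cL_{kl}$ for distinct $j,k,l$. So all these spaces coincide with one space $\D$, which is closed under multiplication.

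The algebra $\D$ is associative and unital, has real dimension $\beta$, and has no zero divisors. By the theorem of Frobenius it is isomorphic to the real numbers, the complex numbers or the quaternions. Hence $\beta\in\{1,2,4\}$.

It remains to identify the law. The space $E_{01}$ is a one-dimensional $\D$-module. Each $d\in\D$ is a multiple of an isometry, so its operator norm is $|\det d|^{1/\beta}$, the usual modulus, and its adjoint is the usual conjugate. A unit vector of $E_{01}$ thus identifies this space isometrically with $\D$, acted on by left multiplication.

For $B\subset\{1,\dots,N\}$, let $H_B$ be the symmetric operator on $\bigoplus_{j\in B}E_{0j}$ with diagonal blocks $a_jI$ and off-diagonal blocks $\ell_{jk}(x_{jk})$. Given the vertex labels, the blocks with $j<k$ are independent centered Gaussian elements of $\D$ with covariance $I/\beta$. The $a_j$ are functions of the separate labels $U_j$, and by Lemma \ref{lem:row} they have the law $N(0,1/\theta)$. Therefore the spectra of the $H_B$ are jointly distributed as those of the $W(B)$, with each eigenvalue repeated $\beta$ times.

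Finally, let $v=(x_{0j})_{j\in B}$. By (\ref{Xdef}), (\ref{trilinear}) and (\ref{modulus}),
\[
X_B^0=\langle v,H_Bv\rangle-\sum_{j\in B}a_j .
\]
When all labels except $(U_{0j})_{j\in B}$ are fixed, $v$ is Gaussian with covariance $I/\beta$. For $r\ge2$ the $r$-th cumulant of $X_B^0$ is then $(r-1)!\,\theta^{1-r}\beta^{-1}\Tr H_B^r$. By Lemma \ref{lem:freeze} it also equals $(r-1)!\,\theta^{1-r}t_r(B)$. Thus $\Tr H_B^r=\beta\,t_r(B)$, and this is clear for $r=0,1$ as well. So the spectrum of $H_B$ is $\Lambda_B$ with each point repeated $\beta$ times. Since $N$ is arbitrary, Theorem \ref{thm:main} follows. \qed

\section{Proof of Theorem \ref{thm:finite}}

Suppose that for every $D$ there are $n=n(D)\ge D$ and a $\beta$-consistent family indexed by the subsets of $\{1,\dots,n\}$ with at least $n-D$ elements. We extrapolate to small sets and construct a family as in Theorem \ref{thm:main}.

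By Lemma \ref{lem:span}, there are variables $\eta_S$, $\emptyset\ne S\subset\{1,\dots,n\}$, such that
\begin{equation}\label{extend}
h_j(B)=\sum_{S\subset B,\ |S|=j}\eta_S,\qquad j\ge1,
\end{equation}
whenever $|B|\ge n-D$. We can choose them as fixed linear functions of the $h_j(B)$, so that all their moments are finite. Relabel the indices by an independent uniform permutation. This preserves the pair laws and makes $(\eta_S)$ exchangeable. Now use (\ref{extend}) to \emph{define} $h_j(B)$ for all $B\subset\{1,\dots,n\}$.

Let $F,G$ be monomials in $h_1,h_2,\dots$ whose subscripts have total sum $K$. Expand $\E[F(B)G(B')]$ by (\ref{extend}), and group the terms according to the union $T$ of the sets $S$ involved. Then $|T|\le K$. By exchangeability, the contribution of $T$ depends only on the sizes of its intersections with $B\cap B'$, $B\setminus B'$ and $B'\setminus B$. Hence $\E[F(B)G(B')]$ is a linear combination of the products
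\[
\binom{\nu_0}{i_0}\binom{\nu_1}{i_1}\binom{\nu_2}{i_2},\qquad i_0+i_1+i_2\le K,
\]
on the whole range $\nu_0+\nu_1+\nu_2\le n$.

The same moment under $\mu_\nu$ is also a polynomial in $\nu$, of degree bounded in terms of $F$ and $G$. Indeed, (\ref{hdef}) gives
\[
h_j=\sum_{0\le 2i\le j}\frac{(m-j+1)(m-j+2)\cdots(m-j+2i)}{2^i\,i!}\,e_{j-2i}
\]
for all $m\ge0$; when $m<j$, every term vanishes. So $h_j$ is a fixed polynomial in $t_0=m,t_1,\dots,t_j$, and Lemma \ref{lem:poly} applies with $s=1$.

The two polynomials agree whenever $\nu_0-(n-D)$, $\nu_1$ and $\nu_2$ lie in $\{0,1,\dots,\lfloor D/3\rfloor\}$. Once $D$ is large in terms of $F$ and $G$, they are therefore identical. Thus, for fixed $B,B',F,G$, the moment $\E[F(B)G(B')]$ equals its value under $\mu_\nu$ for all large $D$.

In particular, each moment of $\eta_S=h_{|S|}(S)$ is eventually constant. Along a subsequence, $(\eta_S)$ converges in law, together with all joint moments, to an exchangeable array indexed by the finite nonempty subsets of $\N$. Define $h_j(B)$ from the limit by (\ref{extend}), and define $q_B$ and $p_B=e^{-\partial_z^2/2}q_B$ by (\ref{hdef}). The coefficients of $(p_B,p_{B'})$ have the same joint moments as under $\mu_\nu$. By Lemma \ref{lem:moments} they have the same law. So the polynomials $p_B$ have only real zeros, almost surely, and these zeros form an exchangeable $\beta$-consistent family. Theorem \ref{thm:main} gives $\beta\in\{1,2,4\}$. \qed

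\section{Appendix 1}

\begin{thm}[Aldous--Hoover; see {\cite[Chapter 7]{Kal}}]
Let $(\Lambda_B)$ be an exchangeable family with values in a Borel space, indexed by the finite subsets of $\N$. There are measurable functions $f_m$ and, on an extension of the probability space, independent uniform variables $U_T$ indexed by the finite sets $T$, such that almost surely
\[
\Lambda_{\{i_1,\dots,i_m\}}=f_m\big((U_{\{i_s:\,s\in J\}})_{J\subset\{1,\dots,m\}}\big)
\]
for all distinct $i_1,\dots,i_m$, taken in any order.
\end{thm}

We also use two formulas for joint cumulants.

\emph{Product formula} \cite{LS}. The joint cumulant of $s$ products of random variables is a sum over those partitions $\pi$ of the set of all factors that connect the $s$ products. The term of $\pi$ is the product of the joint cumulants of its blocks. The \emph{excess} $\sum_{b\in\pi}(|b|-1)$ of a connecting partition is at least $s-1$.

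\emph{Conditioning formula} \cite{Bri}. For a $\sigma$-field $\mathcal G$,
\[
\kappa(Y_1,\dots,Y_s)=\sum_\pi\kappa\big(\kappa((Y_i)_{i\in b}\mid\mathcal G):\ b\in\pi\big),
\]
where $\pi$ runs over all partitions of $\{1,\dots,s\}$.

\section{Appendix 2}

The class $\cC$ and its closure property are familiar from the classification of invariant random matrices and of consistent interlacing arrays \cite{OV}, \cite{AN}. We include the short proof.

\begin{lem}\label{lem:closed}
A weak limit of laws in $\cC$ with bounded variances belongs to $\cC$. If $Y$ has the form (\ref{classC}) and $\E e^{\rho|Y|}<\infty$, then $|\alpha_k|\le1/\rho$ for all $k$.
\end{lem}

\begin{proof}
Order the parameters by decreasing absolute value. Then $|\alpha_k|\le Ck^{-1/2}$ uniformly along the sequence. Pass to a subsequence on which the variance and each $\alpha_k$ converge. The cumulants of order $r\ge3$ converge by dominated convergence. By Fatou's lemma, the limiting variance is at least $\theta\sum_k\alpha_k^2$ for the limiting parameters. So all cumulants converge to those of a law in $\cC$. That law has an exponential moment and is determined by its cumulants.

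For the second claim, Jensen's inequality gives $\E e^{sY}\ge\E e^{s\theta\alpha_k(\xi_k-1)}$, which is infinite when $s\alpha_k\ge1$.
\end{proof}

\begin{lem}\label{lem:mixture}
Let $Y_1,Y_2,\dots$ have finite moments and be independent and identically distributed given a $\sigma$-field $\mathcal G$. If each cumulant of $Y_1+\dots+Y_m$ is $O(m)$, then all conditional cumulants of $Y_1$ given $\mathcal G$ are almost surely constant.
\end{lem}

\begin{proof}
Write the $j$-th conditional cumulant as $k_j+d_j$, with $k_j$ constant and $\E d_j=0$. Suppose that $r$ is the least index for which $d_r$ is not almost surely zero. As formal power series in $s$,
\[
\log\E e^{s(Y_1+\dots+Y_m)}-m\sum_j\frac{k_js^j}{j!}=\log\E\exp\Big(m\sum_{j\ge r}\frac{d_js^j}{j!}\Big)=\frac{m^2\,\E d_r^2}{2(r!)^2}\,s^{2r}+O(s^{2r+1}).
\]
The cumulant of order $2r$ then grows like $m^2$, a contradiction.
\end{proof}

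\section{Appendix 3}

The higher coefficients of a characteristic polynomial have heavy tails, so moment determinacy needs an argument. We use disintegration over a determinate variable, as in \cite{PS}.

\begin{lem}\label{lem:moments}
Let $Y$ be the vector of coefficients of $(p_\Lambda,p_{\Lambda'})$, where $(\Lambda,\Lambda')$ has the law $\mu_\nu$. Any real random vector $\widetilde Y$ with the same joint moments as $Y$ has the same law.
\end{lem}

\begin{proof}
The variable $Q=t_2(\Lambda)+t_2(\Lambda')$ is a polynomial in $Y$, and by (\ref{density}) it has an exponential moment. Let $\widetilde Q$ be the same polynomial in $\widetilde Y$. Then $\widetilde Q$ has the law of $Q$, and polynomials are dense in $L^2$ of this law. For every monomial $F$ and every $k$ we have $\E[F(Y)Q^k]=\E[F(\widetilde Y)\widetilde Q^k]$. Hence $\E[F(Y)\mid Q=q]=\E[F(\widetilde Y)\mid\widetilde Q=q]$ for almost every $q$. Given $Q=q$, all zeros lie in $[-\sqrt q,\sqrt q]$. The conditional law of $Y$ therefore has compact support and is determined by its moments.
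\end{proof}

\end{document}
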